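# Regularized weak-SINDy Surrogates on POD Modes Can Reverse the Sign of Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polynomial surrogate that weak-SINDy, or operator inference, fits to the proper orthogonal decomposition (POD) modes of one strong solution of the periodic advection–diffusion, Burgers, or Navier–Stokes equations. The degree is fixed and the number of modes grows. Suppose that the initial state has a power-law spectrum, that the relative weights in the Tikhonov penalty are fixed, that the regularization parameter $\lambda$ dominates the squared POD error, and that at least $1/\lambda$ test functions are used. We derive an asymptotic formula for the divergence of the surrogate vector field as $\lambda\to0$. In it, the viscous dissipation is multiplied by an explicit function of the correlation with the initial state. If this function has negative integral along the solution, then a Gaussian perturbation of the initial value, of size any fixed power of $\lambda$, drives the surrogate away from its own training trajectory with probability tending to one.

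For advection–diffusion with nonzero velocity, and hence for Navier–Stokes shear flows, we also prove divergence from the exact initial value when all test functions are used. For any prescribed positive parameters tending to zero, the surrogate solutions are unbounded for generic smooth data on which the above function changes sign. Without regularization, quadratic surrogates of generic smooth data blow up in arbitrarily short times along a subsequence of dimensions. A convex constraint restores convergence for quadratic surrogates of all three equations.

## 1. Introduction

A common way to build an inexpensive model of a partial differential equation (PDE) is to project one solution onto its leading $N$ POD modes and fit a polynomial ordinary differential equation (ODE) to the result. The fit can be made with SINDy [3] or its weak form [12]. With a quadratic library it is called operator inference [16, 17], and it is usually stabilized by a Tikhonov penalty [11]. The least one can ask of such a model is that it reproduce the solution from which it was learned, once $N$ is large and the penalty is small.

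Russo and Laiu [19] estimated the residual of unregularized weak-SINDy in a fixed dimension as the degree grows. They bounded the error of the surrogate solution on an interval determined by the Lipschitz constant of the surrogate, and applied the method to POD modes. Their work leaves open what happens as $N\to\infty$.

The other results known to us do not settle this question. The consistency theorems in [6, 13] use a fixed finite library that contains the true dynamics. Operator inference recovers the Galerkin operators as $N$ reaches the dimension of a finite-dimensional full model [1, 16]; see also [18]. It also does so when new data are generated by re-projection [15]. Unbounded growth of regularized models has been observed in computations [14], and constraints that enforce boundedness have been proposed [7, 9, 20].

This paper shows that the procedure can fail with exact data, and identifies a cause. Consider a quadratic library with penalty weight $\lambda$ on the constant and linear terms and $\lambda/\gamma$ on the quadratic term, where $\gamma$ is fixed. Under the assumptions in Section 2.2 (a power-law spectrum of exponent $m$, a parameter $\lambda$ no smaller than the squared POD error, and enough test functions), the surrogate field $p$ satisfies

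$$\operatorname{div}p(z)=-E\,\big(1+2\gamma\langle u_0,z\rangle+o(1)\big),\qquad E\ge\lambda^{-1/(m+1)+o(1)} .$$

The fast viscous modes are visible in the data only near $t=0$. There the penalty divides their damping between the linear and quadratic terms. The quadratic share changes sign once the state is negatively correlated with $u_0$. If it outweighs the linear share, the surrogate expands volume at a rate that increases without bound as $\lambda\to0$. This occurs for every small $\lambda$ in the stated range, so tuning $\lambda$ within that range does not remove it.

Section 2 fixes the setting. Section 3 proves the formula for every degree $J\ge2$ (Theorem 3.5) and deduces instability under very small perturbations of the initial value (Theorem 3.6). Section 4 proves generic divergence from the exact initial value for advection–diffusion, both with prescribed regularization (Theorem 4.2) and, for $J=2$, without it (Theorem 4.4). Section 5 gives a constrained quadratic solver that converges on the same data.

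## 2. A general formulation of polynomial surrogates on POD modes

### 2.1. The equations and POD background

On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized measure, consider

$$\dot u=\nu\Delta u-V\partial_1u+B(u,u),\qquad u(0)=u_0,\qquad t\in[0,T].\tag{2.1}$$

Here $\nu>0$, and $u$ is the mean-zero fluctuation about a uniform flow of speed $V$. We allow three cases.

- **Advection–diffusion:** $d=1$ and $B=0$.
- **Burgers:** $d=1$ and $B(f,g)=-\frac12\partial_x(fg)$.
- **Navier–Stokes:** $d\in\{2,3\}$, $u$ is divergence-free, and $B(f,g)$ is the Leray projection of $-\frac12\operatorname{div}(f\otimes g+g\otimes f)$.

Let $H$ be the corresponding real $L^2$ space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The norm of $H^q$ is $\|\cdot\|_q$. We assume throughout that $u$ is a *strong solution*, meaning that $u\in C([0,T];H^r)$ for some $r>\max(1,d/2)$. Put $D=(-\nu\Delta)^{1/2}$, and let $Q_\theta$ project onto the Fourier modes with $\nu|k|^2>\theta$.

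The POD of $u$ is its singular value expansion $u(t)=\sum_i s_i(t)e_i$. The spatial modes $e_i$ are orthonormal. The temporal modes $s_i$ are orthogonal eigenfunctions of the integral operator with kernel $\langle u(t),u(t')\rangle$, ordered by decreasing eigenvalue. Zero modes are omitted, and ties are broken arbitrarily. Let $\Pi_N$ project onto $H_N=\operatorname{span}\{e_i:i\le N\}$, and set

$$s=\Pi_Nu,\qquad \varepsilon_N=\|u-s\|_{L^2(0,T;H^1)} .$$

As in [21], orthogonality of the temporal modes gives

$$\|u-s\|^2_{L^2(0,T;H^q)}=\sum_{i>N}\|s_i\|_{L^2}^2\|e_i\|_q^2 .\tag{2.2}$$

This decreases to zero whenever $u\in L^2(0,T;H^q)$.

### 2.2. Regularized weak-SINDy

Fix a total degree $J\ge2$ and weights $\gamma_0,\dots,\gamma_J>0$. Define

$$\Phi(z)=\big(\sqrt{\gamma_j}\,z^{\otimes j}\big)_{j=0}^J\in\mathcal F:=\bigoplus_{j=0}^JH^{\otimes j},\qquad\kappa(x)=\sum_{j=0}^J\gamma_jx^j ,$$

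so that $\langle\Phi(y),\Phi(z)\rangle=\kappa(\langle y,z\rangle)$. Let $\mathcal P_K$ be the orthogonal projection of $L^2(0,T)$ onto the Legendre or Fourier test functions of order at most $K$, and let $\mathcal P_\infty=I$.

**Definition 2.1.** The *surrogate* is $p=W\Phi$, where the linear map $W:\mathcal F\to H_N$ minimizes

$$\|\mathcal P_K(\dot s-W\Phi(s))\|_{L^2(0,T;H)}^2+\lambda\|W\|_{\rm HS}^2 .\tag{2.3}$$

The *surrogate solution* solves $\dot z=p(z)$ with $z(0)=s(0)$.

The penalty is $\lambda\sum_j\gamma_j^{-1}\|p_j\|_F^2$, where $p_j$ is the symmetric coefficient tensor of degree $j$. For $\lambda=0$ this is the weak-SINDy fit of [19], with total degree in place of max degree. For $J=2$ and $K=\infty$ it is the continuous-time form of regularized operator inference [17, Eq. (22)], with a constant term added.

Let $\mathcal G$ be the integral operator on $L^2(0,T)$ with kernel $\kappa(\langle s(t),s(t')\rangle)$. For $\lambda>0$ the normal equations give

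$$p(z)=\int_0^T\dot s(t)\,\big[S\,\kappa(\langle s(\cdot),z\rangle)\big](t)\,dt,\qquad S=\mathcal P_K(\mathcal P_K\mathcal G\mathcal P_K+\lambda)^{-1}\mathcal P_K .\tag{2.4}$$

The function that governs our results is

$$\rho(t)=\kappa'\big(\langle u_0,u(t)\rangle\big).\tag{2.5}$$

Note that $\rho(0)>0$. In Section 3 we assume that

1. $\|Q_\theta u_0\|^2=\theta^{-m+o(1)}$ as $\theta\to\infty$, for some $m>\max(1,d/2)$;
2. $\lambda>0$ and $\lambda\ge\varepsilon_N^2$;
3. $1/\lambda\le K\le\infty$.

Assumption 1 implies that $u_0\in H^r$ for all $r<m$. The exponent $m$ may be arbitrarily large. Assumption 2 says that the regularization is not below the level of the truncation error.

## 3. Analysis of the regularized surrogate for nonlinear equations

We need two facts about the solution. Both are proved in Appendix A.

**Lemma 3.1.** *Let $u$ be a strong solution with $u_0\in H^r$, where $r>\max(1,d/2)$. For all integers $j\ge0$, all real $q\ge0$, and $0<t\le T$,*

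$$\|\partial_t^ju(t)\|_q\le Ct^{-(q+2j-r)_+/2},\qquad \|\partial_t^j\Phi(u(t))\|\le Ct^{-(2j-r)_+/2},$$

$$\|u(t)-e^{\nu t\Delta}u_0\|_{r+1/2}\le C .$$

*In particular, $\|u(t)-u_0\|\le Ct^{1/2}$ and $\dot u\in L^2(0,T;H)$. Also $u\in L^2(0,T;H^q)$ for $q<r+1$, and $t^{1/2}u\in L^2(0,T;H^q)$ for $q<r+2$.*

**Lemma 3.2.** *The singular values $\sigma_i$ of each of the operators $h\mapsto\int_0^T\Phi(u)h\,dt$ and $h\mapsto\int_0^T\dot u\,h\,dt$ satisfy $\sum_i\sigma_i^\epsilon<\infty$ for every $\epsilon>0$.*

Since $u$ is a component of $\Phi(u)$ up to a constant, Lemma 3.2 shows that $\|u-s\|_{L^2(0,T;H)}$ decays faster than any power of $N$. By interpolation and (2.2) with $q=2$, so does $\varepsilon_N$. Thus Assumption 2 already holds for some $N=\lambda^{-o(1)}$.

### 3.1. The divergence of the surrogate dynamics

**Notation.** Put $\Theta=\lambda^{-1/(m+1)}$. We write $a\lesssim b$ if $a\le\lambda^{-o(1)}b$ as $\lambda\to0$, uniformly over all $N$ and $K$ that satisfy Assumptions 2 and 3. For $H$-valued functions of time, define

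$$[f,g]=\int_0^T\langle f,Sg\rangle\,dt,\qquad |f|_S^2=[f,f],\qquad E=|Ds|_S^2 ,$$

where $S$ acts on the time variable. This form is positive semidefinite.

For every $f$ and every bounded linear map $L:\mathcal F\to H$,

$$|f|_S^2\le\lambda^{-1}\|f\|^2_{L^2(0,T;H)},\qquad |L\Phi(s)|_S^2+|L\Phi(u)|_S^2\lesssim\|L\|^2 .\tag{3.1}$$

The first bound follows from $S\le\lambda^{-1}$. For the second, let $\tilde\sigma_i^2$ be the eigenvalues of $\mathcal P_K\mathcal G\mathcal P_K$. For $0<\epsilon\le1$,

$$|L\Phi(s)|_S^2\le\|L\|^2\operatorname{tr}(\mathcal GS)=\|L\|^2\sum_i\frac{\tilde\sigma_i^2}{\tilde\sigma_i^2+\lambda}\le\|L\|^2\lambda^{-\epsilon}\sum_i\tilde\sigma_i^{2\epsilon}.$$

The trace is the effective dimension of ridge regression [5]. Since $\Phi(s)$ is the image of $\Phi(u)$ under an orthogonal projection of $\mathcal F$, the $\tilde\sigma_i$ are bounded by the singular values in Lemma 3.2. Finally, $\|\Phi(u)-\Phi(s)\|_{L^2}^2\le C\varepsilon_N^2\le C\lambda$, so the first bound lets us replace $s$ by $u$.

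For $z\in H_N$, put $\beta_z(t)=\kappa'(\langle s(t),z\rangle)=\kappa'(\langle u(t),z\rangle)$. Differentiating (2.4) and taking the trace over $H_N$ gives $\operatorname{div}p(z)=[\dot s,\beta_zs]$. Write (2.1) as $\dot u=-D^2u+g(u)$. Since $\beta_zs$ takes values in $H_N$,

$$\operatorname{div}p(z)=-\big[\,Ds+f_1,\ \beta_z(0)Ds+f_2\,\big],\tag{3.2}$$

where

$$f_1=D(u-s)-D^{-1}g(u),\qquad f_2=\big(\beta_z-\beta_z(0)\big)Ds .$$

We show that $f_1$ and $f_2$ are negligible compared with $Ds$.

**Proposition 3.3.** *Under Assumptions 1–3 there is $c>0$ such that $|f_1|_S^2+|f_2|_S^2\lesssim\Theta^{1-c}$, uniformly for $z$ in bounded subsets of $H_N$.*

*Proof.* We begin with $f_2$. The function $(\beta_z-\beta_z(0))s$ is the image of $\Phi(s)$ under a linear map of bounded norm. Hence $(I-Q_\theta)f_2=L\Phi(s)$ with $\|L\|^2\le C\theta$. By Lemma 3.1, $|\beta_z(t)-\beta_z(0)|^2\le Ct$. For every $q<m+2$ it follows that

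$$\|Q_\theta f_2\|^2_{L^2}\le C\int_0^Tt\,\|Q_\theta Du\|^2dt+C\varepsilon_N^2\le C_q\theta^{1-q}+C\lambda .$$

Take $\theta=\Theta^{(m+1)/(m+2)}$. Then (3.1) gives

$$|f_2|_S^2\lesssim\theta+(\Theta/\theta)^{m+1}=2\Theta^{(m+1)/(m+2)} .$$

In $f_1$, the terms $D(u-s)$ and $VD^{-1}\partial_1u$ contribute $\lesssim1$ by (3.1). For the nonlinear term take $\theta=\Theta^{3/5}$, and put $u^\sharp=Q_\theta u$ and $u^\flat=u-u^\sharp$. Then

$$B(u,u)=B(u^\flat,u+u^\sharp)+B(u^\sharp,u^\sharp),\qquad\|D^{-1}B(f,g)\|\le C\|f\|_{L^\infty}\|g\| .$$

Let $\chi_k$ be a real orthonormal Fourier basis of $H$; it is uniformly bounded. The function $D^{-1}B(u^\flat,u+u^\sharp)$ is the image of $u\otimes u$ under the linear map

$$\sum_k\chi_k\otimes y_k\longmapsto\sum_{k:\,Q_\theta\chi_k=0}D^{-1}B\big(\chi_k,(I+Q_\theta)y_k\big).$$

The sum on the right has $O(\theta^{d/2})$ terms, so the squared norm of this map is $O(\theta^{d/2})$. Lemma 3.1 and Sobolev embedding also give

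$$\sup_t\|u^\sharp\|^2_{L^\infty}\lesssim\theta^{d/2-m},\qquad\|u^\sharp\|^2_{L^2(0,T;H)}\lesssim\theta^{-m-1}.$$

Therefore (3.1) yields

$$|f_1|_S^2\lesssim\theta^{d/2}+\Theta^{m+1}\theta^{d/2-2m-1}=\Theta^{3d/10}+\Theta^{1-(m+3-3d/2)/5}.$$

Both exponents are less than one, because $d\le3$ and $m>d/2$. ∎

**Proposition 3.4.** *Under Assumptions 1–3, $\Theta\lesssim E$.*

*Proof.* For nonzero $h$ in the range of $\mathcal P_K$, the Cauchy–Schwarz inequality, applied to each component of $Du$, gives

$$|Du|_S^2\ge\frac{\big\|\int_0^T Du\,h\,dt\big\|^2}{\big\|\int_0^T\Phi(s)h\,dt\big\|^2+\lambda\|h\|_{L^2}^2}.\tag{3.3}$$

For fixed $\epsilon>0$, Assumption 1 gives $\|(Q_\Theta-Q_{\Theta^{1+\epsilon}})u_0\|^2=\Theta^{-m+o(1)}$. This energy is spread over $O(\log\Theta)$ dyadic shells. Letting $\epsilon\to0$ slowly, we find $\theta=\Theta^{1+o(1)}$ such that $Q=Q_\theta-Q_{2\theta}$ satisfies $\|Qu_0\|^2\ge\Theta^{-m-o(1)}$.

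Fix an integer $j\ge m/2$ and a nonzero $\psi\ge0$ in $C_c^\infty(1,2)$. Let $h(t)=\psi^{(j)}(\theta t)$. For $x\in[\theta,2\theta]$,

$$\int_0^Te^{-xt}h\,dt=\frac1\theta\Big(\frac x\theta\Big)^j\int e^{-x\tau/\theta}\psi(\tau)\,d\tau\ge\frac c\theta .$$

Comparing $u$ with $e^{\nu t\Delta}u_0$ by Lemma 3.1, with $r>m-\frac14$, we obtain

$$\Big\|\int_0^TDu\,h\,dt\Big\|\ge\theta^{-1/2}\big(c\|Qu_0\|-C\theta^{-m/2-1/8}\big)\ge\Theta^{-(m+1)/2-o(1)} .$$

On the other hand, $j$ integrations by parts and Lemma 3.1 give, for every $r<m$,

$$\Big\|\int_0^T\Phi(s)h\,dt\Big\|\le\Big\|\int_0^T\Phi(u)h\,dt\Big\|\le C_r\theta^{-1-r/2}.$$

Also $\lambda\|h\|_{L^2}^2\le C\lambda/\theta$. The denominator in (3.3) is therefore $\lesssim\Theta^{-m-2}$.

For every $\ell$ we have $\|h-\mathcal P_Kh\|_{L^2}\le CK^{-\ell}\|h\|_{H^\ell}\le C(\theta/K)^\ell$; see [4, Theorem 2.3] for the Legendre case. Since $K\ge\Theta^{m+1}$, this is smaller than any power of $\lambda$. We may thus insert $\mathcal P_Kh$ in (3.3), which gives $|Du|_S^2\ge\Theta^{1-o(1)}$. The claim follows because $|D(u-s)|_S\le C$. ∎

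Expanding (3.2) and applying the Cauchy–Schwarz inequality with Propositions 3.3 and 3.4 proves the main formula.

**Theorem 3.5.** *Let $u$ be a strong solution of (2.1), and let Assumptions 1–3 hold. There is $c>0$ such that, as $\lambda\to0$,*

$$\operatorname{div}p(z)=-E\,\Big(\kappa'\big(\langle u_0,z\rangle\big)+O(\lambda^c)\Big),\qquad E\ge\lambda^{-1/(m+1)+o(1)} .$$

*The number $E$ does not depend on $z$. The estimates are uniform in $N$, in $K$, and in $z\in H_N$ with $\|z\|$ bounded.*

### 3.2. Instability of the surrogate solution

The formula holds in a fixed neighborhood of the trajectory, so it limits the volume of the set of solutions that remain there.

**Theorem 3.6.** *In the setting of Theorem 3.5, suppose that*

$$\int_{t_0}^{t_1}\rho(t)\,dt<0\quad\text{for some }0\le t_0<t_1\le T.\tag{3.4}$$

*There is $\eta>0$, independent of $\lambda$, $N$ and $K$, with the following property. Fix $M>0$. Let $z$ solve $\dot z=p(z)$ with $z(t_0)=z_*+\delta\xi$, where $z_*\in H_N$, $\delta\ge\lambda^M$, and $\xi$ is a standard Gaussian vector in $H_N$. Then, as $\lambda\to0$,*

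$$\mathbb P\Big(z\text{ exists and }\|z-u\|<\eta\text{ on }[t_0,t_1]\Big)\le\exp\big(-\lambda^{-1/(m+1)+o(1)}\big),$$

*uniformly in $N$, $K$, $z_*$ and $\delta$.*

*Proof.* Choose $\eta,c_0>0$ such that every continuous path within $\eta$ of $u$ satisfies $\int_{t_0}^{t_1}\kappa'(\langle u_0,z\rangle)\,dt\le-2c_0$. Let $\mathcal A\subset H_N$ be the open set of values at time $t_0$ whose solutions stay within $\eta$ of $u$. Let $\Psi$ be the flow map from $t_0$ to $t_1$. It is injective. By Liouville's formula and Theorem 3.5, its Jacobian determinant is at least $e^{c_0E}$ on $\mathcal A$ for small $\lambda$.

By (2.4), for $x\in\mathcal A$ we have $\Psi(x)-x=\int_0^T\dot s\,h\,dt$ for some $h$ with $\|h\|_{L^2}\le C/\lambda$. Take orthonormal coordinates on $H_N$ along the singular vectors of $h\mapsto\int\dot s\,h\,dt$. Then

$$|\Psi(x)_i-x_i|\le\ell_i:=C\sigma_i/\lambda ,$$

where the $\sigma_i$ are the singular values of the second operator in Lemma 3.2.

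Let $\varphi_\delta$ be the centered normal density of variance $\delta^2$. The change of variables $y=\Psi(x)$ gives

$$\mathbb P(z(t_0)\in\mathcal A)\le e^{-c_0E}\prod_i\int_{\mathbb R}\sup_{|x|\le\ell_i}\varphi_\delta(y-x)\,dy\le e^{-c_0E}\prod_i\Big(1+\frac{\ell_i}\delta\Big).$$

For every $\epsilon\in(0,1)$, the logarithm of the last product is at most $C_\epsilon\sum_i(\ell_i/\delta)^\epsilon\le C_\epsilon'\lambda^{-(M+1)\epsilon}$. For small $\epsilon$ this is $o(E)$. ∎

For example, if (3.4) holds with $t_0=0$, we may take $z_*=s(0)$, $\delta=\lambda^{M}$, and $N=\lambda^{-o(1)}$. The perturbation then has norm of order $\lambda^{M-o(1)}$.

**Remark 3.7.** The lower bound in Assumption 1 was used only to find the shell $Q$. Let $u$ be any strong solution with $u_0\notin C^\infty$, and put $m=\sup\{r:u_0\in H^r\}$. Then $\|(Q_\theta-Q_{2\theta})u_0\|^2=\theta^{-m+o(1)}$ along some sequence $\theta\to\infty$. Theorems 3.5 and 3.6 therefore hold along the sequence $\lambda=\theta^{-m-1}$.

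### 3.3. An example

Let $J$ be even. Take $u_0=\sqrt2R\cos x_1$, pointing in the $x_2$ direction in the Navier–Stokes case. By Galilean invariance, $u$ is the solution for $V=0$ translated by $Vt$ in $x_1$. Hence, as $V\to\infty$,

$$V\int_0^{3\pi/(2V)}\rho\,dt\longrightarrow\int_0^{3\pi/2}\kappa'(R^2\cos\tau)\,d\tau .$$

The limit is negative for large $R$, because $\int_0^{3\pi/2}\cos^{J-1}\tau\,d\tau<0$. For $\kappa(x)=1+x+\gamma x^2$ it equals $3\pi/2-2\gamma R^2$.

Fix such an $R$ and a large $V$. Strong solvability on $[0,T]$ and condition (3.4) with $t_0=0$ both persist in an $H^r$ neighborhood of $u_0$. Theorem 3.6 applies to every datum in that neighborhood that satisfies Assumption 1. This includes nonlinear solutions of the Burgers equation and of the two- and three-dimensional Navier–Stokes equations.

## 4. Divergence from the exact initial value

We now consider advection–diffusion with $V\ne0$ and take $K=\infty$. Assumptions 1–3 are no longer imposed. Let $\mathcal X$ be the space of mean-zero functions in $C^\infty(\mathbb T)$, or in $H^r(\mathbb T)$ for a fixed $r\ge2$. A property is *generic* if it holds on a dense $G_\delta$ set. We write $z_N$ for the surrogate solution with $N$ modes, and take suprema over the part of $[0,T]$ on which it exists.

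### 4.1. Surrogates with regularization

Let $\mathcal U=\{u_0\in\mathcal X:\min_{[0,T]}\rho<0\}$. This set is open. It is nonempty if $J$ is even and $|V|T>\pi/2$, since it then contains $R\cos x$ for large $R$.

Let $v$ be a solution whose initial value $v_0$ is a trigonometric polynomial of degree $n_0$. The polynomials of degree at most $J$ in $v(t)$ form a finite-dimensional space $\mathcal L\subset L^2(0,T)$ of analytic functions. It contains the constants and the components of $\dot v$. Let $P(t,t')$ be the kernel of the orthogonal projection onto $\mathcal L$, and put $q(t)=P(0,t)$. Since $\int_0^Tq=1$, the function $q$ has finitely many zeros in $[0,T]$.

For small $\lambda$, set

$$\ell=\log(1/\lambda),\qquad\mu=\ell^2,\qquad k=\lceil\ell^3\rceil,\qquad\Lambda=\nu k^2,\qquad a=\sqrt{\lambda\mu},$$

and consider the solution

$$u=v+\sqrt2\,a\,e^{-\Lambda t}\cos k(x-Vt).\tag{4.1}$$

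Its initial value tends to $v_0$ in $\mathcal X$ as $\lambda\to0$. Identify the plane of wavenumber $k$ with $\mathbb C$, so that the added term is $ae^{-\xi t}$ with $\xi=\Lambda+iVk$. If $N\ge2n_0+2$, then $s=u$. We write the surrogate solution as $z=(y,a\zeta)$, where $y$ has wavenumbers at most $n_0$ and $\zeta\in\mathbb C$.

**Proposition 4.1.** *Fix $R$, and let $\rho$ be the function (2.5) of $v$. As long as $\|z\|\le R$,*

$$\dot\zeta=-q(t)-\tfrac\mu2\rho(t)\operatorname{Re}\zeta+o(1)(1+|\zeta|),\qquad\zeta(0)=1,\tag{4.2}$$

*where $o(1)$ tends to zero with $\lambda$, uniformly in $t$.*

*Proof.* Write $\mathcal G=\mathcal G_0+\mathcal G_1$, where $\mathcal G_0$ is the operator associated with $v$. Its range is $\mathcal L$, and the kernel of $\mathcal G_1$ is $O(a^2e^{-\Lambda(t+t')})$. The resolvent $\mathcal R=(\mathcal G_0+\lambda)^{-1}$ equals $\mathcal G_0^{-1}+O(\lambda)$ on $\mathcal L$. For general $f$, we have $\lambda\mathcal Rf=f+O(\|f\|_{L^1})$ in the supremum norm.

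Fix $z$ with $\|z\|\le R$, and let $\alpha=(\mathcal G+\lambda)^{-1}\kappa(\langle u(\cdot),z\rangle)$. We have $\langle u,z\rangle=\langle v,y\rangle+h$, where $h(t)=a^2\operatorname{Re}(e^{-\xi t}\bar\zeta)$ and $|h|\le aR$. Thus

$$\alpha=\mathcal R\big[\kappa(\langle v,y\rangle)+f\big],\qquad f=\kappa(\langle v,y\rangle+h)-\kappa(\langle v,y\rangle)-\mathcal G_1\alpha .$$

Taylor expansion gives

$$f(t)=\kappa'(\langle v_0,y\rangle)h(t)+O\Big(a^2e^{-\Lambda t}\big[(t+a)|\zeta|+\|\alpha\|_\infty/\Lambda\big]\Big).$$

Consequently $\|\alpha\|_\infty\le C+C\mu|\zeta|+C(\mu/\Lambda)\|\alpha\|_\infty$, and so $\|\alpha\|_\infty\le C\mu(1+|\zeta|)$. Put $\alpha_y=\mathcal G_0^{-1}\kappa(\langle v,y\rangle)\in\mathcal L$. Since $\mu^2/\Lambda\to0$ and $\mu a\to0$,

$$\alpha(t)=\alpha_y(t)+\mu\,\kappa'(\langle v_0,y\rangle)\operatorname{Re}(e^{-\xi t}\bar\zeta)+o(1)(1+|\zeta|)\tag{4.3}$$

uniformly in $t$. Note that $\alpha_{v(t)}=P(\cdot,t)$.

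The components of $\dot v$ lie in $\mathcal L$, and $\|f\|_{L^1}=O(a)$. Formula (2.4) therefore gives

$$\dot y=\int_0^T(\mathcal R\dot v)\big[\kappa(\langle v,y\rangle)+f\big]dt=\int_0^T\dot v\,\alpha_y\,dt+O(a).$$

The last integral is a polynomial field in $y$ that does not depend on $\lambda$, and it equals $\dot v(t)$ at $y=v(t)$. By Gronwall's inequality, $y=v+O(a)$.

Finally, $\dot\zeta=-\int_0^T\xi e^{-\xi t}\alpha\,dt$. We have $\int_0^T|\xi e^{-\xi t}|\,dt=O(1)$ and

$$\int_0^T\xi e^{-\xi t}\alpha_y\,dt=\alpha_y(0)+O(1/\Lambda),$$

$$\int_0^T\xi e^{-\xi t}\operatorname{Re}(e^{-\xi t}\bar\zeta)\,dt=\frac{\bar\zeta}4+\frac{\xi\zeta}{4\Lambda}+O(e^{-\Lambda T}|\zeta|)=\frac{\operatorname{Re}\zeta}2+O\Big(\frac{|\zeta|}k\Big).$$

Insert (4.3) and $y=v+O(a)$. Since $\mu/k\to0$ and $\mu a\to0$, we obtain (4.2). ∎

**Theorem 4.2.** *Consider advection–diffusion with $V\ne0$ and $K=\infty$. Let $\lambda_N>0$ be prescribed for $N$ in an infinite set $\mathcal N$, with $\lambda_N\to0$. For generic $u_0\in\mathcal U$,*

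$$\limsup_{N\in\mathcal N}\ \sup_t\|z_N(t)\|=\infty .$$

*Proof.* Fix $R$. By Baire's theorem, it suffices to find a dense open set of data for which $\sup_t\|z_N\|>R$ for some $N\in\mathcal N$ with $N\ge R$.

*Step 1: the base solution.* Let $v_0\in\mathcal U$ be a trigonometric polynomial. Multiplying $v_0$ by a number $\varrho$ near one does not change $q$. At each zero $t$ of $q$, the polynomial $\varrho\mapsto\kappa'(\varrho^2\langle v_0,v(t)\rangle)$ is not identically zero. We may therefore assume that $q$ and $\rho$ have no common zero.

Put $t_1=\inf\{t:\rho(t)<0\}\in(0,T)$. By analyticity, there are $t_0<t_1<t_2$ and $q_0>0$ such that $\rho<0$ on $(t_1,t_2]$ and $|q|\ge2q_0$ on $[t_0,t_2]$.

*Step 2: growth.* Take the solution (4.1) with $\lambda=\lambda_N$ and $N$ large, and suppose that $\|z\|\le R$ on $[0,T]$. Write $\zeta=\pm X+iY$, with the sign chosen so that the forcing $\mp q$ in the equation for $X$ is at least $2q_0$ on $[t_0,t_2]$.

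Define $t_*$ by $\frac\mu2\int_{t_1}^{t_*}|\rho|=1$. Since $\rho$ vanishes to finite order at $t_1$, we have $t_*\to t_1$ and $t_*-t_1\ge c\mu^{-1/2}$. Moreover, $\mu|\rho|\to\infty$ uniformly on $[t_*,t_2]$.

For $\tau\le t\le t_*$, the propagator $\exp(-\frac\mu2\int_\tau^t\rho)$ is at most $e$. Hence $\zeta=O(1)$ and $Y=o(1)$ on $[0,t_*]$. In the variation of constants formula for $X(t_*)$, the initial value and the interval $[0,t_0]$ contribute $O(e^{-c\mu})$. The interval $[t_0,t_1]$ contributes a positive amount, and $[t_1,t_*]$ contributes at least $q_0(t_*-t_1)$. Thus $X(t_*)>0$.

On $[t_*,t_2]$, while $X>0$ and $|Y|<1+X$, equation (4.2) gives

$$\dot X\ge q_0+\tfrac\mu4|\rho|X,\qquad|\dot Y|\le o(1)(1+X)\le\dot X .$$

Both conditions therefore persist until $t_2$, and $X(t_2)\ge ce^{c\mu}$. But $ae^{c\mu}\ge\exp(c\ell^2-\ell/2)\to\infty$. This contradicts $\|z\|\le R$.

*Step 3: openness.* Fix such an $N$ and $u$, and let $\tilde u_0\to u_0$ in $\mathcal X$. Then $\tilde u\to u$ in $H^1(0,T;H)$. The solution $u$ has finite rank $n\le N$, so $\tilde\Pi_n\to\Pi_n$ in norm. Since $\tilde H_N\supset\tilde H_n$, it follows that $\tilde\Pi_N\tilde u\to u$ in $H^1(0,T;H)$. Formula (2.4) defines the surrogates as polynomial fields on all of $H$, and shows that their coefficients converge. The initial values converge as well. Hence $\sup_t\|\tilde z_N\|>R$ for all data near $u_0$. ∎

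### 4.2. Surrogates without regularization

For $\lambda=0$ the cause of failure is different. POD truncation merges several fast modes into one, and the fit assigns that mode a Riccati equation. The following lemma, proved in Appendix B, supplies a suitable profile.

**Lemma 4.3.** *For each $n\ge2$ there is a finite sum $w_\infty(\tau)=\sum_ic_ie^{-\mu_i\tau}$, with $c_i>0$ and distinct $\mu_i>0$, that has the following properties.*

- *The functions $w_\infty,\tau w_\infty,\dots,\tau^nw_\infty,w_\infty^2$ are linearly independent.*
- *The $L^2(0,\infty)$ projection of $w_\infty'$ onto their span is $a_\infty(\tau)w_\infty+b_\infty w_\infty^2$, where $b_\infty>0$.*
- *The solution of $\omega'=a_\infty\omega+b_\infty\omega^2$ with $\omega(0)=w_\infty(0)$ tends to $+\infty$ at a finite time $\tau_*$.*

**Theorem 4.4.** *Consider advection–diffusion with $V\ne0$, and let $J=2$, $K=\infty$ and $\lambda=0$. For generic $u_0\in\mathcal X$ and every $\delta>0$, there are infinitely many $N$ for which the surrogate field on $H_N$ is unique and $z_N$ blows up before time $\delta$.*

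*Proof.* Let $v_0$ be a trigonometric polynomial whose wavenumbers are exactly $1,\dots,n_0$. Such data are dense even if $n_0$ is required to be large. Put $n=2n_0$ and $N=n+1$, and fix $\delta<T$. By Baire's theorem, it suffices to find open sets of data arbitrarily near $v_0$ for which the conclusion holds with this $N$.

*Step 1: the temporal modes.* The components of $v$ span the real $n$-dimensional space $\mathcal E$ generated by $e^{-\xi_jt}$, where $\xi_j=\nu j^2+iVj$ and $0<|j|\le n_0$. For large $\Lambda$ define

$$f=\sqrt2\sum_ia_ie^{-\nu k_i^2t}\cos k_i(x-Vt),\qquad k_i=\big\lfloor\sqrt{\Lambda\mu_i/\nu}\big\rfloor,\qquad a_i^2=\frac{c_i}{\int_0^\infty w_\infty e^{-\mu_i\tau}d\tau}.$$

Use the variable $\tau=\Lambda t$, and extend functions by zero beyond $\Lambda T$. The operator $\mathcal C_f$ on $L^2(d\tau)$ with kernel $\langle f(t),f(t')\rangle$ converges in norm, as $\Lambda\to\infty$, to the operator with kernel $\sum_ia_i^2e^{-\mu_i(\tau+\tau')}$. This kernel is positive, and the limit operator fixes the positive function $w_\infty$. By the Perron–Frobenius theorem, $w_\infty$ spans its top eigenspace.

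Let $P^\perp$ project onto $\mathcal E^\perp$. Unit vectors of $\mathcal E$ in $L^2(d\tau)$ are $O(\Lambda^{-1/2})$ pointwise, so $P^\perp\mathcal C_fP^\perp$ has the same limit. For large $\Lambda$, its top eigenvalue is simple and has an eigenfunction $\tilde w\to w_\infty$. Put $w=\mathcal C_f\tilde w$. Then $\mathcal E+\mathbb Rw=\mathcal E+\mathbb R\tilde w$. The explicit kernel shows that $w$ and $dw/d\tau$ converge pointwise to $w_\infty$ and $w_\infty'$, and are bounded by $Ce^{-c\tau}$.

For $u=v+\epsilon f$, the temporal POD operator is $\mathcal C_v+\epsilon^2\mathcal C_f$, and $\mathcal C_v$ has range $\mathcal E$. At fixed $\Lambda$ this is a perturbation problem in a fixed finite-dimensional space of smooth functions. By first-order perturbation theory [10, Chapter II], the $N$th eigenvalue is simple for small $\epsilon$, and the span of the first $N$ temporal modes tends to $\mathcal E+\mathbb Rw$.

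For $\lambda=0$, the fit projects each component of $\dot s$ onto the span of the library. It therefore commutes with invertible linear changes of coordinates. We may choose coordinates in which $s\to(v,w)$ in $C^1[0,T]$ as $\epsilon\to0$.

*Step 2: the fit to $(v,w)$.* Since $V\ne0$, the sum $\xi_j+\xi_l$ determines $j+l$ and $j^2+l^2$, and hence $\{j,l\}$. This includes the index $0$, which represents the constant. So the monomials of degree at most two in $v$ are linearly independent. Let $\{\chi_i\}$ be an orthonormal basis of their span in $L^2(d\tau)$. Each $\chi_i$ is $O(\Lambda^{-1/2})$ pointwise.

The space $\mathbb R+\mathcal E$ is the solution space of a linear ODE of order $n+1$. It has a basis $\psi_j(t)=t^j+O(t^{n+1})$, for $0\le j\le n$. The library on $(v,w)$ is spanned by

$$\chi_i,\qquad\Lambda^j\psi_j(\tau/\Lambda)\,w,\qquad w^2 .$$

As $\Lambda\to\infty$, the last two families converge in $L^2$ to $\tau^jw_\infty$ and $w_\infty^2$. Their inner products with the $\chi_i$ tend to zero, as do those of $dw/d\tau$. The Gram matrix thus has an invertible limit, and the fit is unique for large $\Lambda$.

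The equation fitted to $v$ is its exact linear equation. Along $v$, the remaining fitted equation has the form

$$\omega'=q_\Lambda(\tau)+a_\Lambda(\tau)\omega+b_\Lambda\omega^2,\qquad\omega(0)=w(0),$$

where $q_\Lambda\to0$ and $a_\Lambda\to a_\infty$ locally uniformly, and $b_\Lambda\to b_\infty$.

Choose $\omega_*>2/b_\infty$ such that, for large $\Lambda$, the right side is at least $b_\infty\omega^2/2$ whenever $\omega\ge\omega_*$ and $\tau\le\tau_*+1$. By Lemma 4.3 and continuous dependence, $\omega$ exceeds $\omega_*$ before $\tau_*$. It then blows up before $\tau_*+1$. Fix $\Lambda$ so large that also $(\tau_*+1)/\Lambda<\delta/2$.

*Step 3: persistence.* Return to the time $t$, and write the state as $(y,\omega)$. In the field from Step 2, $\dot y$ is linear, and the coefficient $b$ of $\omega^2$ in $\dot\omega$ is positive. Choose $c$ small and then $\omega_1>4/(b\delta)$ large. On the set $\{|y|\le c\omega,\ \omega\ge\omega_1\}$, every quadratic field sufficiently close to this one satisfies

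$$\dot\omega\ge b\omega^2/2,\qquad|\dot y|<c\,\dot\omega .$$

The set is therefore forward invariant, and solutions in it blow up within time $\delta/2$. The solution from Step 2 enters its interior before time $\delta/2$. So do the solutions of nearby fields with nearby initial values.

The fit depends continuously on the data when the $N$th POD eigenvalue is simple and the library has full rank. Hence the conclusion holds for $v_0+\epsilon f(0)$ with $\epsilon$ small, and for a neighborhood of this datum. ∎

**Corollary 4.5.** *Consider advection–diffusion with $|V|T>\pi/2$, and let $J=2$ and $K=\infty$. For every prescribed sequence $\lambda_N\ge0$ tending to zero, the surrogate solutions are unbounded as $N\to\infty$ for generic data in the nonempty open set $\mathcal U$. For every such sequence, there is also a smooth Navier–Stokes solution with unbounded surrogate solutions.*

*Proof.* If $\lambda_N>0$ infinitely often, use Theorem 4.2. Otherwise use Theorem 4.4. If $v$ solves the advection–diffusion equation, then the shear flow with second component $v(x_1,t)$ solves the Navier–Stokes equations and has the same surrogates. ∎

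For each of the dimensions $N$ found in these proofs, the fit converges as $K\to\infty$. The conclusion for that $N$ therefore also holds for all sufficiently large finite $K$.

## 5. A constrained solver that converges

The failures above are caused by the solver and not by a lack of information in the data. To see this, we combine the classical energy method with the energy-preserving constraint of [7, 9, 20].

Let $\mathcal Q_N(L)$ be the convex set of quadratic fields $p$ on $H_N$ such that $\langle p_2(z,z),z\rangle=0$ for all $z$ and

$$\int_0^T\sup_{\|e\|\le1}\langle p'(s(t))e,e\rangle\,dt\le L .$$

Here $p'$ is the Jacobian. The set depends only on the projected data.

**Proposition 5.1.** *Let $u$ be a strong solution of (2.1). There are $L_*$ and $C$, independent of $N$, with the following property. If $L\ge L_*$ and $p$ minimizes $\|\dot s-p\circ s\|_{L^2}$ over $\mathcal Q_N(L)$ up to an error $\delta$, then every solution of $\dot z=p(z)$ exists on $[0,T]$ and satisfies*

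$$\sup_t\|z-s\|\le e^L\Big(\|z(0)-s(0)\|+\sqrt T\,\big(C\|u-s\|_{L^2(0,T;H^2)}+\delta\big)\Big).$$

*Proof.* The error $e=z-s$ satisfies $\dot e=p'(s)e+p_2(e,e)-(\dot s-p\circ s)$. Pairing with $e$ removes the quadratic term. Gronwall's inequality then bounds $\|e\|$ by $e^L(\|e(0)\|+\sqrt T\|\dot s-p\circ s\|_{L^2})$.

It remains to find a feasible field with a small residual. Take the Galerkin field $z\mapsto\Pi_N(-D^2z+g(z))$. Its quadratic part preserves energy, and the quadratic form of its Jacobian at $s$ is

$$-\|De\|^2+2\langle B(s,e),e\rangle\le C\|s\|_{L^\infty}^2\|e\|^2\le C\|s\|_2^2\|e\|^2 .$$

By (2.2), it lies in $\mathcal Q_N(L_*)$ with $L_*=C\|u\|^2_{L^2(0,T;H^2)}$. Its residual is at most $C(1+\|u+s\|_1)\|u-s\|_2$ at each time. Finally, $s$ is bounded in $L^2(0,T;H^2)\cap H^1(0,T;H)$ uniformly in $N$, and hence in $C([0,T];H^1)$. ∎

By Lemma 3.1 and (2.2), $\|u-s\|_{L^2(0,T;H^2)}\to0$. Also $s\to u$ uniformly in $H$, because the trajectory is compact. With $L$ fixed, $\delta\to0$ and $z(0)=s(0)$, the constrained surrogate solutions therefore converge uniformly to $u$.

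## 6. Conclusions

Under Assumptions 1–3, the volume contraction rate of a Tikhonov-regularized polynomial surrogate is, to leading order, a large multiple of $\kappa'(\langle u_0,z\rangle)$. When this factor has negative integral along the data, the surrogate is unstable for every small admissible $\lambda$. For advection–diffusion and shear flows, we also proved generic divergence from the exact initial value.

For $\kappa(x)=1+x+\gamma x^2$, the factor stays positive along the solution if $2\gamma\|u_0\|^2<1$. This gives a reason to penalize the quadratic operator separately, as in [11], and a scale for the ratio of the penalties. We do not claim that positivity implies convergence.

Three cases remain open. Theorem 3.6 does not cover $\lambda<\varepsilon_N^2$ or weights $\gamma_j$ that vary with $\lambda$. It also does not exclude that the exact initial value of a given nonlinear solution lies in its small exceptional set. The results of Section 4 do not cover parameters selected by monitoring the surrogate solution.

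## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* This is standard parabolic smoothing; see [8] for the singular Gronwall inequality. A strong solution is bounded in $L^\infty$, so the Sobolev product estimate gives $\|g(u)\|_{q-1}\le C\|u\|_q$ for $q\ge1$. We also have $\|e^{\nu t\Delta}f\|_{q+\sigma}\le Ct^{-\sigma/2}\|f\|_q$ for $\sigma\ge0$.

Duhamel's formula and the singular Gronwall inequality show that $u$ is bounded in $H^r$. Taking $\sigma=3/2$ in the Duhamel integral bounds $u-e^{\nu t\Delta}u_0$ in $H^{r+1/2}$. Duhamel's formula on $[t/2,t]$ gives

$$\|u(t)\|_{q+1/2}\le Ct^{-1/4}\sup_{[t/2,t]}\|u\|_q .$$

Iteration and interpolation prove the first estimate for $j=0$.

For $j\ge1$, differentiate (2.1) $j-1$ times and use induction together with

$$\|fh\|_{q+1}\le C\big(\|f\|_{q+1}\|h\|_2+\|f\|_2\|h\|_{q+1}\big).$$

Each quadratic term is bounded by a sum of terms $Ct^{-(\alpha-r)_+/2-(\beta-r)_+/2}$, with $\alpha+\beta=q+2j+1$ and $\alpha,\beta\le q+2j$. Since $r\ge1$, we have $(\alpha-r)_++(\beta-r)_+\le(q+2j-r)_+$. The estimate for $\Phi(u)$ follows from Leibniz's rule, and the remaining claims follow by integration. ∎

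*Proof of Lemma 3.2.* Let $F$ be $\Phi(u)$ or $\dot u$. By Lemma 3.1, there is $b\in[0,\frac12)$ such that $\|\partial_t^jF\|\le C_jt^{-b-j}$ for all $j$.

Given $n$, replace $F$ by zero on $[0,2^{-n}T]$. Divide each of the remaining $n$ dyadic intervals into $n$ equal parts, and on each part replace $F$ by a Taylor polynomial of degree $j-1$. The resulting operator has rank at most $jn^2$. Its Hilbert–Schmidt distance from the original operator is at most $C_j(n^{-j}+2^{-n(1/2-b)})$. Since $j$ is arbitrary, the singular values decay faster than any power. ∎

## Appendix B. Proof of Lemma 4.3

The first $n+2$ moments of the standard normal law form an interior point of the convex hull of the curve $(x,x^2,\dots,x^{n+2})$. Otherwise, a separating hyperplane would give a nonconstant nonnegative polynomial with zero mean. The normal cumulants of order at least three vanish, and moments depend continuously on cumulants. Since $n+1\ge3$, there is therefore a finitely supported random variable $X$ whose cumulants $g_j$ satisfy

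$$(-1)^{n+1}g_{n+1}>0,\qquad g_{n+2}<0 .$$

For small $\eta>0$, set $w_\infty(\tau)=\mathbb E\,e^{-(1+\eta X)\tau}$. All derivatives of positive order of $x\mapsto\log\mathbb Ee^{xX}$ are bounded on $\mathbb R$. Hence, uniformly in $\tau\ge0$,

$$\frac{w_\infty'}{w_\infty}=A_\eta(\tau)+\frac{g_{n+2}(-\eta)^{n+2}}{(n+1)!}\tau^{n+1}+O(\eta^{n+3}\tau^{n+2}),$$

where

$$A_\eta(\tau)=-1+\sum_{j=1}^{n+1}\frac{g_j(-\eta)^j}{(j-1)!}\tau^{j-1}.$$

As $\eta\to0$, the functions $\tau^jw_\infty$ and $w_\infty^2$ converge in $L^2$ to the independent functions $\tau^je^{-\tau}$ and $e^{-2\tau}$. This proves linear independence for small $\eta$, and it gives

$$a_\infty=A_\eta+O(\eta^{n+2}),\qquad b_\infty=\frac{g_{n+2}(-\eta)^{n+2}}{(n+1)!}\big(b_0+o(1)\big).$$

The first relation is meant coefficientwise. The number $b_0$ is the coefficient of $e^{-2\tau}$ in the projection of $\tau^{n+1}e^{-\tau}$ onto the span of $e^{-\tau},\dots,\tau^ne^{-\tau},e^{-2\tau}$.

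Let $\pi_{n+1}$ be the monic orthogonal polynomial of degree $n+1$ for the weight $e^{-2\tau}$. Then $b_0$ has the sign of $\int_0^\infty\pi_{n+1}e^{-3\tau}d\tau$. Rodrigues' formula $\pi_{n+1}e^{-2\tau}=(-\frac12)^{n+1}\partial_\tau^{n+1}(\tau^{n+1}e^{-2\tau})$ and integration by parts give

$$\int_0^\infty\pi_{n+1}e^{-3\tau}d\tau=\Big(-\frac12\Big)^{n+1}\frac{(n+1)!}{3^{n+2}} .$$

Thus, for small $\eta$, we have $b_\infty>0$, and $a_\infty$ has degree $n$ with positive leading coefficient.

Put $\mathcal I(\tau)=\int_0^\tau a_\infty$. The solution of the Bernoulli equation in the lemma satisfies

$$\frac{e^{\mathcal I(\tau)}}{\omega(\tau)}=\frac1{\omega(0)}-b_\infty\int_0^\tau e^{\mathcal I} .$$

Since $\mathcal I\to+\infty$, the right side reaches zero at a finite time $\tau_*$. ∎
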